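\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Ker}{Ker}

\title{A short proof of necessary optimality conditions in terms of abstract convex approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article we simplify the proof of Dolgopolik's necessary optimality conditions for nonsmooth constrained
problems. We obtain the conditions in terms of weak and of strong upper abstract convex approximations from a single
chain of inequalities, which also shows that the Lipschitz continuity of the approximations can be relaxed to upper
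semicontinuity. Then we derive the corresponding multiplier rules for codifferentials and coexhausters in Banach spaces
without any subdifferential calculus.
\end{abstract}

\section{Introduction}

A necessary condition for a minimum usually says that some approximation of the problem has no direction of descent.
In the theory of codifferentiable functions \cite{DemRub, Zaffaroni} this approximation need not be positively
homogeneous. M.V.~Dolgopolik \cite{Dol} allowed it to be convex only in the abstract sense, and thereby placed
quasidifferentials, codifferentials, exhausters and coexhausters in one framework.

The article \cite{Dol} does not label any result as its main theorem. We take this to be the general necessary condition
for a constrained minimum: a subhomogeneous upper approximation of the problem is nonnegative on admissible directions.
It has a weak form for convex sets (theorem~5.2; all numbers refer to the arXiv version) and a strong form for arbitrary
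sets (theorem~5.4). Its main application is a pair of multiplier rules for problems with an operator equality constraint
(propositions~5.11 and~5.13). We prove all four statements in full. The calculus of abstract codifferentials and the
other topics of \cite{Dol} are neither used nor reproved.

In \cite{Dol} the weak and the strong forms have separate proofs. In the strong case a Lipschitz estimate moves a
tangent sequence onto a ray, and subhomogeneity is then applied on this ray. The multiplier rules are deduced with the
help of six further results: the Lipschitz continuity of convex functions, the Lyusternik theorem, the criterion for a
minimum of a convex function on a convex set, the formulae for the subdifferential of a finite maximum and of a
supremum, and the description of the annihilator of the kernel of a surjective operator. The later articles
\cite{DolMR, DolCQ} treat finite systems of quasidifferentiable constraints by means of metric regularity and of a
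corollary to the Borsuk--Krasnoselskii theorem, respectively. To apply such results to codifferentials one again uses
the subdifferential of a supremum (\cite{DolCV}, lemma~1.6).

Our aim is to dispense with most of these tools, and two observations suffice. The first is that subhomogeneity should be
applied to the tangent sequence itself, before passing to the limit. This carries the sequence to a fixed scale, where
no rate of convergence is needed. The Lipschitz estimate disappears, together with the Lipschitz assumption, and one
argument covers both forms of the theorem. The second is that the constant terms of the affine functions forming a
hypodifferential are nonpositive. Hence any functional separating this set from the origin yields a point at which the
approximation is negative, and no subdifferential or directional derivative has to be computed. Apart from elementary
calculus, our proofs rely only on the separation theorem and the open mapping theorem.

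The ingredients have a history. Bounding a difference quotient by its value at a fixed step is a familiar device for
convex functions (\cite{Rock}, section~24). The reduction to a maximum of functions is taken from \cite{Dol}. The
scheme ``tangent directions, then separation'' goes back to Dubovitskii and Milyutin \cite{DubMil}, and the iteration
by which we construct tangent directions is that of Lyusternik and Graves \cite{Lyu, Graves}. The closest relatives of
our separation step are the criteria for the nonnegativity of a supremum of affine functions on the whole of
$\mathbb{R}^d$ (see \cite{Abbasov}, theorem~1) or of a Hilbert space (\cite{DolDC}, proposition~2).

\section{Preliminaries}

This section fixes the terminology and states the two theorems that we quote.

\subsection{Upper approximations}

Let $X$ be a real topological vector space (a complex space is regarded as a real one), let
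$\overline{\mathbb{R}} = \mathbb{R} \cup \{ \pm \infty \}$, and let $f \colon X \to \mathbb{R}$.

\begin{definition}
A function $\varphi \colon X \to \overline{\mathbb{R}}$ is a \emph{weak upper approximation} of $f$ at $x$ if for all
$v \in X$ and $\varepsilon > 0$
\[
f(x + t v) - f(x) \le \varphi(t v) + \varepsilon t \quad \text{for all sufficiently small } t > 0.
\]
If $X$ is normed, then $\varphi$ is a \emph{strong upper approximation} of $f$ at $x$ if for all $\varepsilon > 0$
\[
f(x + h) - f(x) \le \varphi(h) + \varepsilon \| h \| \quad \text{for all $h$ sufficiently close to zero}.
\]
\end{definition}

Given a set $H$ of functions on $X$, the pointwise suprema (infima) of its nonempty subsets are called $H$-convex
($H$-concave). The weak and strong upper $H$-convex approximations of \cite{Dol} are upper approximations in the above
sense that are, in addition, $H$-convex, finite near the origin and nonnegative at the origin. So whatever we prove
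for upper approximations holds for them, for every $H$. The $H$-subdifferential $\underline{\partial}_H g(0)$
($H$-superdifferential $\overline{\partial}_H g(0)$) consists of the members of $H$ that minorize (majorize) $g$ on $X$
and agree with $g$ at the origin.

A function $g \colon X \to \overline{\mathbb{R}}$ with $g(0) = 0$ is \emph{subhomogeneous} if
$g(\alpha v) \le \alpha g(v)$ whenever $v \in X$ and $0 < \alpha < 1$. Equivalently,
\begin{equation} \label{Monotone}
\frac{g(t v)}{t} \le \frac{g(s v)}{s} \quad \forall v \in X, \quad 0 < t \le s.
\end{equation}
Every finite convex function vanishing at the origin has this property.

If $X$ is normed and $x \in M \subset X$, then the \emph{contingent cone} $T_M(x)$ consists of all $v \in X$ for which
there are $t_k \downarrow 0$ and $v_k \to v$ with $x + t_k v_k \in M$.

\subsection{Maxima of affine functions and linear operators}

Let $X$ be a normed space. We equip $\mathbb{R} \times X^*$ with the product of the usual and the weak${}^*$
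topologies, and denote by $\mathcal{K}(X)$ the family of its nonempty, convex, norm bounded, compact subsets. For
$C \in \mathcal{K}(X)$ put
\[
\varphi_C(h) = \max_{(a, p) \in C} (a + p(h)), \quad h \in X.
\]
This function is convex, and it is continuous because $C$ is bounded.

We use the following standard facts (see \cite{Rudin}, chapters~2 and~3).

\medskip
\noindent\emph{Separation theorem.} If $N$ is a normed space and a nonempty compact convex set
$Q \subset \mathbb{R} \times N^*$ does not contain the origin, then there are $\theta \in \mathbb{R}$ and $v \in N$ such
that $\theta a + q(v) \le -1$ for all $(a, q) \in Q$.

\medskip
\noindent\emph{Open mapping theorem.} If $T$ is a bounded linear operator from a Banach space $X$ onto a Banach space
$Y$, then there are $c > 0$ and a mapping $S \colon Y \to X$, not necessarily linear, such that $T S(y) = y$ and
$\| S(y) \| \le c \| y \|$ for all $y \in Y$.

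\section{Necessary optimality conditions}

We first prove the general theorem, then turn it into a multiplier rule, and finally specialize this rule to
codifferentials and coexhausters.

\subsection{The general condition for a minimum}

Let $M \subset X$, $I = \{ 1, \ldots, n \}$ with $n \ge 0$, $I_0 = \{ 0 \} \cup I$, and
$f_i \colon X \to \mathbb{R}$ for $i \in I_0$. We study the problem
\begin{equation} \label{Problem}
f_0(x) \to \inf, \quad x \in M, \quad f_i(x) \le 0, \quad i \in I.
\end{equation}

\begin{theorem} \label{ThMain}
Let $x^*$ be a local minimizer of problem (\ref{Problem}). Let functions
$\varphi_i \colon X \to \overline{\mathbb{R}}$, $i \in I_0$, vanish at the origin, and let
\begin{equation} \label{DefG}
g = \max\{ \varphi_0, \, \varphi_1 + f_1(x^*), \ldots, \varphi_n + f_n(x^*) \}
\end{equation}
be subhomogeneous. Then $g(v) \ge g(0) = 0$ in each of the following cases:
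\begin{enumerate}
\item[(i)] every $\varphi_i$ is a weak upper approximation of $f_i$ at $x^*$, the set $M$ is convex, and
$v \in M - x^*$;

\item[(ii)] $X$ is normed, every $\varphi_i$ is a strong upper approximation of $f_i$ at $x^*$, the function $g$ is upper
semicontinuous in a neighbourhood of zero, and $v \in T_M(x^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases there are $t_k \downarrow 0$ and $v_k \to v$ with $x_k = x^* + t_k v_k \in M$; in case (i) we take
$v_k = v$. For large $k$ either $x_k$ violates an inequality constraint or $f_0(x_k) \ge f_0(x^*)$. Hence
\begin{equation} \label{Basic}
0 \le \max\{ f_0(x_k) - f_0(x^*), f_1(x_k), \ldots, f_n(x_k) \} \le g(t_k v_k) + o(t_k).
\end{equation}
Fix $s \in (0, 1]$, in case (ii) so small that $g$ is upper semicontinuous at $s v$. Then
\[
0 \le \limsup_{k \to \infty} \frac{g(t_k v_k)}{t_k} \le \limsup_{k \to \infty} \frac{g(s v_k)}{s}
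\le \frac{g(s v)}{s} \le g(v).
\]
The first inequality follows from (\ref{Basic}), and the second and the fourth from (\ref{Monotone}). The third is an
equality in case (i), and holds by the choice of $s$ in case (ii).
\end{proof}

Case (i) gives theorem~5.2 of \cite{Dol}, including its last assertion: if $M = X$ and $0 \in H$, then
$g \ge 0 = g(0)$ means that $0 \in \underline{\partial}_H g(0)$. Case (ii) gives theorem~5.4 of \cite{Dol}, where all
$\varphi_i$, and therefore $g$, are Lipschitz continuous near zero.

\begin{remark}
Case (ii) also admits non-Lipschitz approximations, such as $\sqrt{|x_1 x_2|}$ on $\mathbb{R}^2$. Upper semicontinuity,
however, cannot be omitted. Let $n = 0$, $x^* = 0$, $M = \{ x \in \mathbb{R}^2 \mid x_2 = x_1^2 \}$, and let
$f_0 = \varphi_0$ be equal to $-|x_1|$ on the line $x_2 = 0$ and to zero elsewhere. This function is positively
homogeneous and vanishes on $M$, but it is negative at $(1, 0) \in T_M(0)$.
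\end{remark}

Recall from \cite{Dol} that $f$ is weakly $H$-codifferentiable at $x$, with $(\Phi, \Psi) \in \delta f_H[x]$, if
$\Phi$ is $H$-convex, $\Psi$ is $H$-concave, both are finite near zero, $\Phi(0) + \Psi(0) = 0$, and
$f(x + t v) - f(x) = \Phi(t v) + \Psi(t v) + o(t)$ as $t \downarrow 0$ for each $v \in X$. The next statement contains
theorem~5.5 of \cite{Dol}.

\begin{corollary} \label{CorCodiff}
Let $M$ be convex and $x^*$ be a local minimizer of problem (\ref{Problem}). Let
$(\Phi_i, \Psi_i) \in \delta (f_i)_H[x^*]$ and $p_i \in \overline{\partial}_H \Psi_i(0)$, $i \in I_0$. If the function
(\ref{DefG}) with $\varphi_i = \Phi_i + p_i$ is well-defined and subhomogeneous, then $g \ge g(0) = 0$ on $M - x^*$.
\end{corollary}

\begin{proof}
Since $p_i \ge \Psi_i$ with equality at the origin, $\varphi_i$ is a weak upper approximation of $f_i$ at $x^*$ and
$\varphi_i(0) = 0$. Apply theorem~\ref{ThMain}(i).
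\end{proof}

The corresponding conditions for a maximum (theorems~5.3 and~5.6 of \cite{Dol}) follow from theorem~\ref{ThMain} and
corollary~\ref{CorCodiff} by changing the signs of all functions, including the members of $H$.

\subsection{The multiplier rule}

From now on $X$ and $Y$ are real Banach spaces, $F \colon X \to Y$, and $M = \{ x \in X \mid F(x) = 0 \}$. The mapping
$F$ is \emph{strictly differentiable} at $x^*$ if there is a bounded linear operator $T = F'[x^*]$ such that for any
$\varepsilon > 0$ one has
\begin{equation} \label{Strict}
\| F(z') - F(z) - T(z' - z) \| \le \varepsilon \| z' - z \|
\end{equation}
for all $z, z'$ in some closed ball $B(x^*, r)$, $r > 0$. By the mean value inequality this is so if $F$ is continuously
Fr\'echet differentiable at $x^*$, which is the assumption made in \cite{Dol}. Put
$R(x^*) = \{ 0 \} \cup \{ i \in I \mid f_i(x^*) = 0 \}$.

\begin{theorem} \label{ThMult}
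Let $x^*$ be a local minimizer of problem (\ref{Problem}), and suppose that
\begin{enumerate}
\item $F$ is strictly differentiable at $x^*$, and $T = F'[x^*]$ is surjective;

\item for each $i \in R(x^*)$ a set $C_i \in \mathcal{K}(X)$ is given such that $\varphi_{C_i}$ is a strong upper
approximation of $f_i$ at $x^*$ and $\varphi_{C_i}(0) = 0$;

\item the remaining functions $f_i$ are upper semicontinuous at $x^*$.
\end{enumerate}
Then there is $y^* \in Y^*$ such that $(0, y^* \circ T)$ belongs to $K = \co \bigcup_{i \in R(x^*)} C_i$.
\end{theorem}

\begin{proof}
The constraints with $i \notin R(x^*)$ hold throughout a neighbourhood of $x^*$, so we discard them. The set $K$ is
bounded, and it is compact as a continuous image of the product of a simplex and the sets $C_i$. The function
(\ref{DefG}) is now $g = \varphi_K$. It is convex and continuous, and $g(0) = 0$; in particular, $a \le 0$ for all
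$(a, p) \in K$. By theorem~\ref{ThMain}(ii), $g \ge 0$ on $T_M(x^*)$. Let $N = \Ker T$, and take $S$ and $c$ from the
open mapping theorem.

\emph{Step 1: $N \subset T_M(x^*)$.} Choose $r$ for which (\ref{Strict}) holds with $\varepsilon = 1/(2c)$. For
$v \in N$ and $t > 0$ put $z_0 = x^* + t v$ and $\rho = \| F(z_0) \|$. Since $F(x^*) = 0$ and $T v = 0$, one has
$\rho = o(t)$. Let $t$ be so small that $t \| v \| + 2 c \rho \le r$, and define $z_{j + 1} = z_j - S(F(z_j))$. We
claim that
\[
\| F(z_j) \| \le 2^{-j} \rho, \qquad \| z_j - z_0 \| \le 2 c \rho (1 - 2^{-j}).
\]
This is clear for $j = 0$. If it holds for $j$, then $\| z_{j + 1} - z_j \| \le 2^{-j} c \rho$, which gives the second
estimate for $j + 1$. So $z_j, z_{j + 1} \in B(x^*, r)$, and (\ref{Strict}) gives the first one, because
$F(z_j) + T(z_{j + 1} - z_j) = 0$. Thus $\{ z_j \}$ is a Cauchy sequence in $B(x^*, r)$, where $F$ is continuous by
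(\ref{Strict}). Its limit $z(t)$ lies in $M$ and satisfies $\| z(t) - x^* - t v \| \le 2 c \rho = o(t)$. Hence
$v \in T_M(x^*)$.

\emph{Step 2: there is $(0, p) \in K$ with $p|_N = 0$.} Otherwise the compact convex set
$\{ (a, p|_N) \mid (a, p) \in K \} \subset \mathbb{R} \times N^*$ misses the origin, and there are
$\theta \in \mathbb{R}$ and $v \in N$ with
\[
\theta a + p(v) \le -1 \quad \forall (a, p) \in K.
\]
As $a \le 0$, increasing $\theta$ preserves this inequality, so we may take $\theta > 0$. Dividing by $\theta$ one gets
$g(v / \theta) < 0$, although $v / \theta \in N \subset T_M(x^*)$. This is a contradiction.

Finally, put $y^* = p \circ S$ with $p$ from step~2. Since $S(T x) - x \in N$ for all $x$, one has $y^* \circ T = p$. As
$T$ is linear and surjective, $y^*$ is linear, and $|y^*(y)| \le c \| p \| \| y \|$.
\end{proof}

\begin{remark}
Step~1 is Lyusternik's inclusion. It is no detour, since it follows in turn from the multiplier rule. Indeed, let
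$0 \ne v \in \Ker T$ and $\varepsilon > 0$, choose $\ell \in X^*$ with $\ell(v) = 1$, and put
$f_0(x^* + h) = \| h - \ell(h) v \| - \varepsilon \ell(h)$. This equals $\varphi_C(h)$ for
$C = \{ (0, u - (u(v) + \varepsilon) \ell) \mid u \in X^*, \, \| u \| \le 1 \}$. Every $(0, p) \in C$ has
$p(v) = - \varepsilon \ne 0$, so by the rule $x^*$ is not a local minimizer of $f_0$ on $M$. Hence there are arbitrarily
small $h$ with $x^* + h \in M$, $\ell(h) > 0$ and $\| h / \ell(h) - v \| < \varepsilon$. As $\varepsilon$ is arbitrary,
$v \in T_M(x^*)$.
\end{remark}

\subsection{Two particular cases}

In both examples $x^*$ is a local minimizer of problem (\ref{Problem}), and $F$ satisfies the first assumption of
theorem~\ref{ThMult}.

\begin{example}
Let all $f_i$ be Fr\'echet codifferentiable at $x^*$, that is,
\[
f_i(x^* + h) - f_i(x^*) = \max_{(a, p) \in \underline{d} f_i(x^*)} (a + p(h))
+ \min_{(b, q) \in \overline{d} f_i(x^*)} (b + q(h)) + o(\| h \|),
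\]
where $\underline{d} f_i(x^*), \overline{d} f_i(x^*) \in \mathcal{K}(X)$ are normalized, as in section~5.3 of
\cite{Dol}, so that the maximum and the minimum vanish at $h = 0$. Then all $f_i$ are continuous at $x^*$. Choose any
$(0, q_i) \in \overline{d} f_i(x^*)$, $i \in R(x^*)$. The minimum above does not exceed $q_i(h)$, so
theorem~\ref{ThMult} applies with $C_i = \underline{d} f_i(x^*) + \{ (0, q_i) \}$. It gives $y^* \in Y^*$ with
\[
(0, y^* \circ F'[x^*]) \in \co \bigcup_{i \in R(x^*)} \big( \underline{d} f_i(x^*) + \{ (0, q_i) \} \big).
\]
This is proposition~5.11 of \cite{Dol}.
\end{example}

\begin{example}
Let each $f_i$ have a Fr\'echet upper coexhauster $\overline{E}_i(x^*) \subset \mathcal{K}(X)$, so that
\[
f_i(x^* + h) - f_i(x^*) = \inf_{C \in \overline{E}_i(x^*)} \varphi_C(h) + o(\| h \|), \qquad
\inf_{C \in \overline{E}_i(x^*)} \varphi_C(0) = 0.
\]
For every $C \in \overline{E}_i(x^*)$ the continuous function $\varphi_C$ is a strong upper approximation of $f_i$ at
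$x^*$, whence $\limsup_{h \to 0} f_i(x^* + h) \le f_i(x^*) + \varphi_C(0)$. Taking the infimum over $C$ one sees that
$f_i$ is upper semicontinuous at $x^*$. By theorem~\ref{ThMult}, for any $C_i \in \overline{E}_i(x^*)$ with
$\max_{(a, p) \in C_i} a = 0$, $i \in R(x^*)$, there is $y^* \in Y^*$ with
\[
(0, y^* \circ F'[x^*]) \in \co \bigcup_{i \in R(x^*)} C_i.
\]
This is proposition~5.13 of \cite{Dol}.
\end{example}

\begin{thebibliography}{99}

\bibitem{Abbasov}
M.~E. Abbasov. Finding the set of global minimizers of a piecewise affine function.
\emph{J. Global Optim.}, 85(1):1--13, 2023. arXiv:2004.06255.

\bibitem{DemRub}
V.~F. Demyanov and A.~M. Rubinov. \emph{Constructive Nonsmooth Analysis}. Peter Lang, Frankfurt am Main, 1995.

\bibitem{Dol}
M.~V. Dolgopolik. Abstract convex approximations of nonsmooth functions. arXiv:1810.00979.

\bibitem{DolDC}
M.~V. Dolgopolik. New global optimality conditions for nonsmooth DC optimization problems. arXiv:1808.03590.

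\bibitem{DolMR}
M.~V. Dolgopolik. Metric regularity of quasidifferentiable mappings and optimality conditions for nonsmooth
mathematical programming problems. arXiv:1812.11567.

\bibitem{DolCQ}
M.~V. Dolgopolik. A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming
problems in terms of quasidifferentials. arXiv:1910.06050.

\bibitem{DolCV}
M.~V. Dolgopolik. Constrained nonsmooth problems of the calculus of variations. arXiv:2004.14061.

\bibitem{DubMil}
A.~Ya. Dubovitskii and A.~A. Milyutin. Extremum problems in the presence of restrictions.
\emph{USSR Comput. Math. Math. Phys.}, 5(3):1--80, 1965.

\bibitem{Graves}
L.~M. Graves. Some mapping theorems. \emph{Duke Math. J.}, 17:111--114, 1950.

\bibitem{Lyu}
L.~A. Lyusternik. On conditional extrema of functionals (in Russian). \emph{Mat. Sbornik}, 41:390--401, 1934.

\bibitem{Rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, Princeton, 1970.

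\bibitem{Rudin}
W.~Rudin. \emph{Functional Analysis}. McGraw-Hill, New York, second edition, 1991.

\bibitem{Zaffaroni}
A.~Zaffaroni. Continuous approximations, codifferentiable functions and minimization methods. In
\emph{Quasidifferentiability and Related Topics}, pages 361--391. Kluwer, Dordrecht, 2000.

\end{thebibliography}

\end{document}
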